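# An obstruction to kick recovery in torque-limited attitude and pointing control by continuous memoryless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid body held at a desired attitude, or spinning about a desired pointing direction, is expected to return there after an impulsive disturbance. The classical obstruction to global stabilization does not forbid this. In this paper a different obstruction is established, which is caused by the torque limit. It applies to every inertia matrix and every continuous memoryless stabilizing feedback with unique solutions and total moment bounded by $\tau$. In attitude control, non-converging states exist at every attitude, including the desired one, in every kinetic energy interval $[E,E+C\tau]$ with $E\ge C\tau$. The constant $C$ depends only on the inertia. In pointing control the same holds within any angle $\theta>0$ of every pointing direction, with $C$ depending also on $\theta$. The spherical pendulum, which has no spin degree of freedom, behaves differently. An analytic feedback with arbitrarily small torque recovers it from every velocity over a closed hemisphere, and no bounded feedback of the above class does so over a larger cap. The results give lower bounds on actuator size and explain why computed stable manifolds of pointing controllers wrap around the sphere.

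## I. Introduction

Spacecraft, vectored propellers and scanning sensors have to hold an attitude or a pointing direction with limited torque. A collision or a short actuator fault changes the angular velocity of such a body while leaving its attitude almost unchanged. We call this event a *kick*. A basic design question is whether a controller can recover from every kick and, if it cannot, how much torque is needed to recover from all kicks of a given energy.

Continuous time-invariant feedback cannot stabilize an attitude globally, because the state space is not contractible [2]. Almost global stabilization is possible [3], and torque-saturated designs are available [4]. The argument of [2] does not locate the exceptional states. In particular, the states produced by kicks at one attitude form a contractible set, so that argument does not apply to them. Conditions of Brockett and Coron type, including their recent extensions [5]–[7], concern a neighborhood of the target and are satisfied by a fully actuated body. An obstruction within a contractible region was found by Polekhin [8] for inverted pendulums. It relies on gravity overcoming the control when the rod is horizontal.

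The location of the exceptional states has mainly been studied numerically, for individual controllers. Lee, Leok and McClamroch [9] computed the stable manifolds of the saddles created by proportional-derivative (PD) laws. For the spherical pendulum they observed that a suitable kick at any direction leads to the saddle, and their simulations suggested a similar property on $\mathrm{SO}(3)$. Ramp and Papadopoulos [1] examined a controller for the Pointing Direction and the Angular Velocity about it (PDAV). They found trajectories near its stable manifold that wrap around $\mathrm S^2$, and raised the concern that a disturbance could move an operating system close to that manifold.

This work asks whether a better controller could remove this behavior. For continuous memoryless feedback with unique solutions, and with moment that is bounded or grows more slowly than $|\omega|^2$, the answers are as follows.

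1. In attitude control, the non-converging set passes over every attitude, at arbitrarily high speeds (Theorem 1).
2. In pointing control of a rigid body, it passes arbitrarily close to every pointing direction, at arbitrarily high speeds (Theorem 2).
3. For the spherical pendulum, it can be confined to the open hemisphere opposite a constant target, but not to any smaller cap about the antipode (Theorem 3).

The first two results hold for arbitrary inertia, and for time-varying feedback and references. They also give a lower bound on torque that is linear in the kick energy. Some growth restriction is necessary, since cubic damping recovers from every kick (Section IX).

## II. Kinetics

The body has attitude $R\in\mathrm{SO}(3)$, body angular velocity $\omega$ and a symmetric positive definite inertia matrix $J$, with extreme eigenvalues $J_{\min}$ and $J_{\max}$. Put $K=J^{-1}$ and $m=J\omega$. The equations of motion are
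$$
\dot R=RS(\omega),\qquad \dot m=m\times\omega+u, \tag{1}
$$
where $S(a)b=a\times b$. The vector $u$ is the total external moment, including gravity and drag if present. The kinetic energy is $H=\tfrac12\omega\cdot J\omega$, and the pointing direction is $q=Re_3$. The axis $e_3$ need not be principal. If $J=\mathrm{diag}(J_1,J_1,J_3)$, the body is called a *symmetric rotor*.

Motion with $u=0$ is called *free*. For $n\in\mathrm S^2$, let $Q_n(t)$ be the free attitude with $Q_n(0)=I$ and $m(0)=n$. The free attitude starting from $R_0$ with momentum $|m|n$ is then $R_0Q_n(|m|t)$. Since $Rm$ is conserved, the body momentum along $Q_n$ is $p=Q_n^Tn$, and
$$
\dot p=p\times Kp,\qquad p(0)=n. \tag{2}
$$
We use the following classical properties of (2) [10, §§36–37].

**(P1)** The quantity $p\cdot Kp$ is conserved. The constant solutions are the principal directions, that is, the unit eigenvectors of $K$. Every other solution is periodic or converges to a principal direction.

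**(P2)** Suppose $K$ is not a multiple of $I$, and let $\kappa$ be its middle eigenvalue, counted with multiplicity. The set $\Sigma=\{b\in\mathrm S^2: b\cdot Kb=\kappa\}$ consists of one or two great circles, and at most four principal directions lie off it. If $n$ is neither principal nor in $\Sigma$, then $p$ is periodic. Its least period $P(n)$ is real analytic in $n$ and tends to infinity as $n$ approaches $\Sigma$.

## III. Control System

A *feedback* is a continuous function $u(t,R,\omega)$ for which solutions of (1) are unique in forward time. Solutions then depend continuously on their initial data. A local Lipschitz condition is sufficient.

Two tasks are considered, each with a continuous reference. In *attitude control*, the error is the rotation angle of $R_d(t)^TR$. In *pointing control*, it is the angle between $q$ and $q_d(t)$. Both errors lie in $[0,\pi]$. Nothing is required of the spin, so a negative result for pointing control applies to PDAV control with any desired spin.

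**Definition.** A point $(t,R,\omega)$ belongs to $\mathcal B$ if there are a neighborhood of it and a time $T$ such that every solution starting in the neighborhood exists for all later times and has error less than $\pi$ at all times after $T$. The *failure set* $\mathcal F$ is the complement of $\mathcal B$.

The set $\mathcal F$ is closed. By continuous dependence, a solution that reaches $\mathcal B$ started in $\mathcal B$. Hence a solution starting in $\mathcal F$ stays there as long as it exists.

Suppose that the desired motion, or set of motions, is uniformly Lyapunov stable. A solution that converges to it eventually comes so close that it and all nearby solutions keep a small error forever. Therefore **no solution starting in $\mathcal F$ converges to the desired motion**. For a time-invariant feedback and a constant reference, $\mathcal F$ does not depend on $t$.

The torque limit is needed only near the energy $E>0$ under study:
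$$
|u(t,R,\omega)|\le\tau\quad\text{whenever}\quad E/2\le H\le 2E. \tag{3}
$$
Given an initial time $t_0$, the theorems will locate points of $\mathcal F$ in the window
$$
t_0\le t\le t_0+C/\sqrt E,\qquad E\le H\le E+C\tau, \tag{4}
$$
provided $E\ge C\tau$. If $|u|=o(|\omega|^2)$ uniformly in $t$ and $R$, this condition can be met for every sufficiently large $E$.

The substitution $t=t_0+t'/\sqrt E$, $\omega=\sqrt E\,\omega'$ preserves (1) and replaces $u$ by $u/E$. The proofs are therefore carried out in the *normalized setting*
$$
t_0=0,\qquad E=1,\qquad |u|\le\varepsilon\ \text{ on } \{1/2\le H\le2\},
$$
where $\varepsilon$ is the original ratio $\tau/E$.

**Lemma 1.** *For each $T>0$ there is $D=D(J,T)$ with the following property. If $D\varepsilon\le1/4$, every solution with $1\le H(0)\le3/2$ exists on $[0,T]$ and satisfies*
$$
|H(t)-H(0)|\le D\varepsilon,\qquad \|R(t)-R^0(t)\|+|\omega(t)-\omega^0(t)|\le D\varepsilon,
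$$
*where $(R^0,\omega^0)$ is the free solution with the same initial state.*

*Proof.* On the compact set $\{1/2\le H\le2\}$ the free vector field is Lipschitz, and the closed-loop field differs from it by at most a constant times $\varepsilon$. Gronwall's inequality and $\dot H=\omega\cdot u$ give both bounds while the solution remains in this set. The first bound prevents it from leaving. ∎

In particular, a solution starting at $H=1+D\varepsilon$ satisfies
$$
1\le H(t)\le1+2D\varepsilon,\qquad 0\le t\le T. \tag{5}
$$
Thus a point of $\mathcal F$ satisfying (5), found for all $\varepsilon\le\varepsilon_0$, gives (4) with $C=\max\{1/\varepsilon_0,T,2D\}$.

## IV. A PDAV Regulation Case

The phenomenon is first exhibited for the controller of [1], whose stable manifold can be described globally. Let the desired direction $q_d$ and spin $\omega_d$ be constant, and put
$$
\Gamma=R^Tq_d,\qquad \Psi=1-\Gamma\cdot e_3,\qquad s=(\Lambda+\Psi)\,\Gamma\times e_3+\eta(\omega-\omega_d\Gamma).
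$$
The controller cancels the body dynamics and imposes $\dot s=-\gamma s$, with gains $\Lambda,\eta,\gamma>0$. The pair $(\Gamma,s)$ determines the state up to a rotation about $q_d$. Since $\dot\Gamma=\Gamma\times\omega$, the closed loop is
$$
\dot\Gamma=\eta^{-1}\Gamma\times s+k\big(e_3-(\Gamma\cdot e_3)\Gamma\big),\qquad \dot s=-\gamma s,\qquad k=\frac{\Lambda+\Psi}{\eta}. \tag{6}
$$

**Proposition 1.** *Every solution of (6) converges to the sink $(e_3,0)$ or to the saddle $(-e_3,0)$. The stable manifold $W^s$ of the saddle is the graph $\Gamma=h(s)$ of a smooth map $h:\mathbb R^3\to\mathrm S^2$. At every attitude, $W^s$ contains arbitrarily large angular velocities. At $q=q_d$ they can be chosen as $\omega_de_3+\lambda b$, for any given unit vector $b\perp e_3$.*

*Proof.* The linearizations have the triple eigenvalue $-\gamma$. They also have the double eigenvalue $-\Lambda/\eta$ at $(e_3,0)$, and $(\Lambda+2)/\eta$ at $(-e_3,0)$.

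For $z=\Gamma\cdot e_3$ we have $\eta\dot z\ge\Lambda(1-z^2)-|s|$. Given $\delta\in(0,1)$, once $|s|$ is small enough, $\dot z$ has a positive lower bound on $|z|\le1-\delta$. Hence $z\to1$ or $z\to-1$.

The same estimate shows that a solution in $W^s$ with small $|s|$ must stay near the saddle, so it lies in the local stable manifold. The stable eigenspace is transverse to $\{s=0\}$, so this local manifold is a smooth graph over a ball in $s$. The backward flow maps $\mathrm S^2\times\{s\}$ diffeomorphically onto $\mathrm S^2\times\{e^{\gamma t}s\}$, which extends the graph over $\mathbb R^3$.

Now take a unit vector $b$ perpendicular to $e_3$ and $\Gamma(0)$, and let $s(0)=\eta\lambda b$ with $\lambda>0$. Then $\Gamma=\cos\vartheta\,e_3+\sin\vartheta\,e_3\times b$, where
$$
\dot\vartheta=\lambda e^{-\gamma t}-k\sin\vartheta .
$$
The angle cannot cross a multiple of $\pi$ downward, and $\vartheta(1)\to\infty$ as $\lambda\to\infty$. So its limit $\vartheta_\infty(\lambda)\in\pi\mathbb Z$ also tends to infinity. This limit is locally constant wherever it is an even multiple of $\pi$, because the solution then converges to the sink. It must therefore be an odd multiple for arbitrarily large $\lambda$. ∎

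The eigenvalues above differ from those listed in [1], which are computed with the rotating attitude held fixed. The types of the two equilibria agree.

The last part of the proof relies on an invariant great circle. A general feedback has no such symmetry, and the next sections do without it.

## V. Kicks in Attitude Control

### A. An exact return

The first step is to find a kick that brings the body back exactly to its initial attitude after one full turn. We use the familiar decomposition of a rotation into a twist about an axis and a swing of that axis, with the initial momentum as the axis. Over a period of (2), the twist is the rotation angle studied by Montgomery [11].

**Lemma 2.** *There are $T,\varepsilon_0>0$, depending only on $J$, such that the following holds with $D=D(J,T)$. If $\varepsilon\le\varepsilon_0$, then for every $R_0$ some solution with $R(0)=R_0$ and $H(0)=1+D\varepsilon$ returns to $R_0$ at a time $t_1\in(0,T]$, and its continuous quaternion lift changes sign between $0$ and $t_1$.*

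*Proof.* Parametrize the initial momenta on the energy level by their directions $n\in\mathrm S^2$. Put $Q=R_0^TR$ and $p=Q^Tn$. Let $(a,v)$ be the quaternion lift of $Q$ starting at $(1,0)$, and set
$$
\zeta=a+i\,v\cdot n .
$$
The identities in the Appendix give
$$
|\zeta|=\tfrac12|n+p|,\qquad \frac{d}{dt}\arg\zeta=\frac{\omega\cdot(n+p)}{|n+p|^2}, \tag{7}
$$
the second wherever $\zeta\ne0$.

Consider free motion first. We claim that $p(t)\ne-n$ for all $t$. Suppose a solution of (2) has $p(t_*)=-n$. Then $-p(t_*-t)$ solves (2) with the same initial value as $p(t)$, so the two coincide. This gives $p(t_*/2)=0$, which is impossible.

In free motion $\omega=|m|Kp$ and $p\cdot Kp=n\cdot Kn$. Hence, for $H\ge1$,
$$
\frac{d}{dt}\arg\zeta=\frac{|m|}{2}\,\frac{(n+p)\cdot K(n+p)}{|n+p|^2}\ \ge\ \nu:=\frac{\sqrt{2J_{\min}}}{2J_{\max}} .
$$
Take $T=2\pi/\nu$. By compactness, $|n+p|$ has a positive lower bound over all free motions with $1\le H\le3/2$ and $0\le t\le T$. Lemma 1 and (7) then give $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, the closed-loop solutions satisfy
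$$
\zeta\ne0,\qquad \frac{d}{dt}\arg\zeta>\nu/2\quad\text{on }[0,T].
$$

The continuous argument of $\zeta$ starts at $0$, so it reaches $\pi$ at a unique time $t_1(n)\in(0,T)$. By strict monotonicity, $t_1$ is continuous in $n$. At that time $a<0$ and $v\cdot n=0$. Thus $n\mapsto v(t_1(n))$ is a continuous tangent vector field on $\mathrm S^2$. By the hairy ball theorem it vanishes for some $n$, and there $(a,v)=(-1,0)$. ∎

### B. The obstruction

**Theorem 1.** *For every $J$ there is a constant $C$ with the following property. Consider attitude control with any continuous reference and any feedback satisfying (3), where $E\ge C\tau$. Then for every $t_0$ and every $R_0\in\mathrm{SO}(3)$, the failure set contains a point $(t,R_0,\omega)$ in the window (4).*

*Proof.* Work in the normalized setting, with the constants of Lemma 2. Fix a continuous quaternion lift $g_d(t)$ of $R_d(t)$. A unit quaternion $g$ represents an attitude with error $\pi$ exactly when $g\cdot g_d=0$.

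Take a point of $\mathcal B$ together with a quaternion representing its attitude, and lift the solution continuously. The product $g(t)\cdot g_d(t)$ is eventually nonzero, so it has a *final sign*. By the definition of $\mathcal B$ and continuous dependence, the final sign is a locally constant function of the lifted initial point. It is reversed when the initial quaternion is negated.

Let $g_0$ represent $R_0$, and suppose that the connected set
$$
N=[0,T]\times\{R_0\}\times\{\omega:1\le H\le1+2D\varepsilon\}
$$
lies in $\mathcal B$. All its points then have the same final sign when lifted with $g_0$, and the opposite sign when lifted with $-g_0$. By (5), the solution of Lemma 2 starts in $N$ with quaternion $g_0$ and returns to $N$ with quaternion $-g_0$. This one lifted solution would have both final signs. Hence $N$ meets $\mathcal F$. ∎

For the PD controller on $\mathrm{SO}(3)$ in [9], the moment grows linearly and every solution tends to one of four equilibria. Theorem 1 shows that the three saddle stable manifolds together pass over every attitude, at arbitrarily large velocities. It does not identify which of the three does so.

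## VI. The Precession/Nutation Barrier

The sign argument is not available in pointing control, since a body may turn indefinitely about its pointing axis. Instead we use the curves drawn by that axis in free motion. Define the *trace*
$$
\mathcal T_n=\overline{\{Q_n(t)e_3:t\ge0\}}\subset\mathrm S^2 .
$$
It is compact and connected, and it contains $e_3$. Latitude and azimuth below refer to the poles $\pm n$.

Let $b$ be a principal direction, $x=Q_nb$ and $p_\perp=p-(p\cdot b)b$. Where $p_\perp\neq0$, the azimuth $\phi_b$ of $x$ satisfies
$$
\dot\phi_b=\frac{n\cdot(x\times\dot x)}{1-(x\cdot n)^2}=\frac{p_\perp\cdot Kp_\perp}{|p_\perp|^2}\ge\frac1{J_{\max}}. \tag{8}
$$
For a symmetric rotor $e_3\cdot p$ is constant. The trace is then the circle of latitude through $e_3$, possibly a single point, and by (8) it is covered in time $2\pi J_1$.

### A. Every trace separates the poles

**Lemma 3.** *For every $n$, no connected subset of $\mathrm S^2\setminus\mathcal T_n$ contains both $n$ and $-n$.*

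*Proof.* Suppose first that $p(t)$ converges to a principal direction $p_\infty$. This includes constant solutions. Choose $t_j\to\infty$ with $Q_n(t_j)\to Q_\infty$, so that $Q_\infty p_\infty=n$. The motions $Q_n(t_j+t)$ converge to the free motion from $(Q_\infty,p_\infty)$, which is a uniform rotation about $n$. Thus $\mathcal T_n$ contains a full circle of latitude or a pole, and the claim follows.

Otherwise $p$ is periodic, with period $P$ and orbit $O$. Then
$$
Q_n(t+P)=Q_n(P)Q_n(t), \tag{9}
$$
and $Q_n(P)$ is a rotation about $n$. If $e_3\in O\cup(-O)$, the trace contains a pole. Assume therefore that $e_3$ lies in a component $U$ of $\mathrm S^2\setminus(O\cup(-O))$.

For $b\in U$, the curve $Q_n(t)b$ avoids the poles. Let $\Delta_b$ be the increment of its azimuth over $[0,P]$. This number is continuous in $b$ and equals the rotation angle of $Q_n(P)$ modulo $2\pi$. It is therefore constant on $U$.

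The function $b\cdot Kb$ is constant on $\partial U$, so it has an extremum inside $U$. That point is a principal direction. Applying (8) to it gives $\Delta_{e_3}\ge P/J_{\max}>0$. By (9), the azimuth of $Q_n(t)e_3$ is unbounded.

If both poles were in one component of the open set $\mathrm S^2\setminus\mathcal T_n$, a simple polygonal arc would join them there. The azimuth has a continuous real branch on the complement of such an arc, and this branch is bounded on the compact set $\mathcal T_n$. This is a contradiction. ∎

### B. Most traces are bands

**Lemma 4.** *There is a half great circle $n(r)$, $0\le r\le1$, from $e_3$ to $-e_3$ such that, for all but countably many $r$, the trace $\mathcal T_{n(r)}$ is a closed band of latitudes, possibly of zero width.*

*Proof.* For a symmetric rotor any half great circle will do. Otherwise (P2) applies. Choose a half great circle, parametrized at constant speed, that is not contained in $\Sigma$ and whose interior avoids the principal directions off $\Sigma$. Only finitely many choices are excluded.

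This arc meets $\Sigma$ in a finite nonempty set. Removing the corresponding parameters from $(0,1)$ leaves finitely many open intervals, each with an endpoint at which $n(r)\in\Sigma$. On each interval the motion $p$ is periodic.

Fix a principal direction $b\in\Sigma$. By (P1), these periodic orbits avoid $\pm b$. By (P2) and (8), the increment $\Delta_b$ is analytic in $r$ and is at least $P(n(r))/J_{\max}$. It is thus unbounded, and so nonconstant, on each interval. Consequently $\Delta_b/2\pi$ is rational for only countably many $r$.

For every other $r$ in the intervals, (9) shows that an irrational rotation about $n(r)$ maps the trace into itself. Being closed, the trace is invariant under all rotations about $n(r)$. Being connected, it is a band. ∎

### C. The barrier

Fix the arc of Lemma 4. A *continuum* is a nonempty compact connected set. A continuum in a product with $[0,1]$ is *spanning* if it meets both $r=0$ and $r=1$.

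**Lemma 5.** *For every $\theta>0$ there is $T_\theta$, depending only on $J$ and $\theta$, such that every spanning continuum $\mathcal C\subset\mathrm S^2\times[0,1]$ contains a point $(\Gamma,r)$ with*
$$
\angle\big(Q_{n(r)}(t)e_3,\Gamma\big)\le\theta\quad\text{for some }t\in[0,T_\theta].
$$
*For a symmetric rotor this also holds with $\theta=0$ and $T_0=2\pi J_1$.*

*Proof.* For a symmetric rotor, consider the function $n(r)\cdot(e_3-\Gamma)$. It is nonnegative at $r=0$ and nonpositive at $r=1$, so it vanishes somewhere on $\mathcal C$. At that point $\Gamma$ lies on the circle of latitude through $e_3$, as required.

In general, suppose the assertion fails for some $\theta>0$. Take a counterexample for each of the times $1,2,\dots$, and pass to a Hausdorff limit using (A2) of the Appendix. This gives a spanning continuum $\mathcal C$ with
$$
\Gamma\notin\mathcal T_{n(r)}\quad\text{for all }(\Gamma,r)\in\mathcal C. \tag{10}
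$$
Define the parts of $\mathcal C$ above and below the traces by
$$
\mathcal C_\pm=\big\{(\Gamma,r)\in\mathcal C:\ \pm\, n(r)\cdot\big(\Gamma-Q_{n(r)}(t)e_3\big)\ge0\ \text{ for all }t\ge0\big\}.
$$
These sets are closed and have three further properties.

(a) *Points of $\mathcal C$ outside $\mathcal C_+\cup\mathcal C_-$ occur for only countably many $r$.* This follows from (10) and Lemma 4.

(b) *Both sets are nonempty.* A point of $\mathcal C_+$ with $r=0$ would have $\Gamma=e_3$, contrary to (10). By compactness, $\mathcal C_+$ has no points with $r$ small. Since $\mathcal C$ projects onto $[0,1]$, property (a) gives a point of $\mathcal C_-$. The same argument at $r=1$ gives a point of $\mathcal C_+$.

(c) *No connected subset of $\mathcal C$ with constant $r$ meets both sets.* The meridian arc from a point of $\mathcal C_+$ to $n(r)$ avoids the trace, as does the arc from a point of $\mathcal C_-$ to $-n(r)$. Adding these arcs to such a subset would contradict Lemma 3. In particular, $\mathcal C_+$ and $\mathcal C_-$ are disjoint.

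Choose a continuous $f:\mathcal C\to[0,1]$ with $f^{-1}(0)=\mathcal C_-$ and $f^{-1}(1)=\mathcal C_+$. For each $j\ge3$, the set $f^{-1}[1/j,1-1/j]$ contains a continuum meeting both $f=1/j$ and $f=1-1/j$. Otherwise (A1) would split it into two closed parts, and attaching $\{f\le1/j\}$ and $\{f\ge1-1/j\}$ to the respective parts would disconnect $\mathcal C$.

By (a), each of these continua projects to a countable connected subset of $[0,1]$, so $r$ is constant on it. A Hausdorff limit of a subsequence is a continuum in $\mathcal C$ with constant $r$ that meets both $\mathcal C_-$ and $\mathcal C_+$. This contradicts (c). ∎

## VII. Kicks in Pointing Control

It remains to show that the failure set contains a spanning continuum. The argument is a continuation principle of the kind used by Browder [12].

**Lemma 6.** *In pointing control, for every continuous path $\omega(r)$, $0\le r\le1$, the compact set*
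$$
X=\{(R,r)\in\mathrm{SO}(3)\times[0,1]:(0,R,\omega(r))\in\mathcal F\}
$$
*contains a spanning continuum.*

*Proof.* Suppose not. By (A1), $X$ is the disjoint union of compact sets $X_0$ and $X_1$, where $X_i$ contains all points of $X$ with $r=i$. Choose a smooth function $f:\mathrm{SO}(3)\times[0,1]\to[0,1]$ that equals $i$ on $X_i\cup\{r=i\}$, for $i=0,1$. Let $c\in(0,1)$ be a regular value.

The level set $Y=f^{-1}(c)$ is a closed three-dimensional manifold disjoint from $X$. Together with $\mathrm{SO}(3)\times\{0\}$ it bounds $f^{-1}[0,c]$. By (A3), the projection $Y\to\mathrm{SO}(3)$ has degree one modulo two.

All initial states parametrized by $Y$ lie in $\mathcal B$. Their solutions exist for all later times, and by compactness there is a time $T'$ at which none has error $\pi$. The map sending a point of $Y$ to $R(T')$ is therefore not onto $\mathrm{SO}(3)$, so it has degree zero. But the flow is a homotopy from the projection to this map. This is a contradiction. ∎

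**Theorem 2.** *For every $J$ and every $\theta>0$ there is a constant $C$ with the following property. Consider pointing control with any continuous reference and any feedback satisfying (3), where $E\ge C\tau$. Then for every $t_0$ and every $q_0\in\mathrm S^2$, the failure set contains a point $(t,R,\omega)$ in the window (4) with*
$$
\angle(Re_3,q_0)\le\theta .
$$
*For a symmetric rotor, there is a constant $C$ depending only on $J$ for which the same statement holds with $\angle(Re_3,q_0)\le C\tau/E$.*

*Proof.* Work in the normalized setting. Put $T=T_{\theta/2}/\sqrt{2J_{\min}}$ and $D=D(J,T)$, and assume $D\varepsilon\le1/4$. Let $\omega(r)$ be the angular velocity with energy $1+D\varepsilon$ whose momentum is a positive multiple of $n(r)$. This momentum has length at least $\sqrt{2J_{\min}}$.

Take the spanning continuum of Lemma 6, and apply Lemma 5 to its image under $(R,r)\mapsto(R^Tq_0,r)$. Since
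$$
\angle(RQ_ne_3,q_0)=\angle(Q_ne_3,R^Tq_0),
$$
we obtain an initial state in $\mathcal F$ whose free motion points within $\theta/2$ of $q_0$ at some time in $[0,T]$.

The closed-loop solution from that state remains in $\mathcal F$ and satisfies (5). By Lemma 1, its pointing direction differs from the free one by an angle of at most $2D\varepsilon$. Requiring also $2D\varepsilon\le\theta/2$ proves the first assertion. For a symmetric rotor, use $T_0$ in place of $T_{\theta/2}$. The free motion then passes exactly through $q_0$, leaving only the error $2D\varepsilon$. ∎

Two consequences for the controllers of [1] and [9] follow.

The PDAV controller cancels the gyroscopic moment. For a constant reference its closed loop has the form (1) with $J=I$ and $|u|=O(1+|\omega|)$. For every feedback of this form, Theorem 2 puts failure states of speed comparable to $\Omega$ within $O(1/\Omega)$ of every direction, as $\Omega\to\infty$. The wrapping seen in [1] thus survives any retuning or redesign within this class.

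The proof uses only that some attitude is eventually avoided. Theorem 2 therefore remains valid if "error less than $\pi$" in the definition of $\mathcal B$ is replaced by "$R\ne R^\sharp$" for a fixed attitude $R^\sharp$. For the PD law of [9], let $R^\sharp$ maximize the error function. The resulting failure set is the stable manifold of $(R^\sharp,0)$, because along every other solution the Lyapunov function falls below its value at this saddle. Hence this three-dimensional manifold alone carries each body axis over a dense subset of $\mathrm S^2$.

## VIII. The Spherical Pendulum

The barrier was built from momenta running from $e_3$ to $-e_3$. The spherical pendulum has no momentum along its axis. With unit inertia and total moment $u$, its equations are
$$
\dot q=\omega\times q,\qquad\dot\omega=u,\qquad \omega\cdot q=u\cdot q=0, \tag{11}
$$
and $H=\tfrac12|\omega|^2$. The definitions of Section III and Lemma 1 carry over unchanged.

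**Theorem 3.** *Consider (11) with a constant target $q_d$.*

*(i) For every $\tau>0$ there is a real analytic, time-invariant feedback with $|u|<\tau$ that makes $(q_d,0)$ asymptotically stable. Its region of attraction omits exactly one velocity at each direction with $q\cdot q_d<0$, and nothing else.*

*(ii) There is an absolute constant $C$ such that, for every feedback satisfying (3) with $E\ge C\tau$ and every $t_0$, the failure set contains a point in the window (4) with pointing error at most $\pi/2+C\tau/E$.*

*Proof.* (i) The feedback imitates the gyroscopic moment of a spin that never changes sign, and adds damping in the manner of Jurdjevic and Quinn [13]. Define
$$
\sigma=\frac{\tau}{2\sqrt{1+|\omega|^2}},\qquad M=\sigma q+\omega,\qquad \rho=1+\frac{M\cdot q_d}{|M|}\in[0,2].
$$
Here $M\ne0$ because $M\cdot q=\sigma>0$. Let $\nabla$ be the gradient with respect to $\omega$ in the plane $q^\perp$, and set
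$$
w=\rho\,\omega-\nabla\rho,\qquad u=\sigma\,q\times\omega-\frac{\tau}{2}\,\frac{w}{\sqrt{1+|w|^2}} . \tag{12}
$$
This feedback is analytic, and each of its two terms has norm less than $\tau/2$.

Under the first term alone, $|\omega|$ and $M$ are conserved. On $\{\rho>0\}$ consider
$$
V=\tfrac12|\omega|^2-\log(\rho/2).
$$
This function is nonnegative, vanishes only at $(q_d,0)$ and has compact sublevel sets. Since $w=\rho\nabla V$, the full feedback gives
$$
\dot V=-\frac{\tau|w|^2}{2\rho\sqrt{1+|w|^2}}\le0 .
$$

To apply LaSalle's principle, take a solution in $\{\rho>0\}$ with $w\equiv0$. Along it $M$ and $|\omega|$ are constant. Suppose $\omega\ne0$. Then $d=\dot q=M\times q$ is nonzero and rotates through all directions perpendicular to $M$. It is also perpendicular to $q$ and $\omega$. Differentiating $\rho$ in the direction $d$ gives
$$
0=w\cdot d=-\frac{q_d\cdot d}{|M|}.
$$
Thus $M$ is parallel to $q_d$, and $\rho=2$. At this maximum $\nabla\rho=0$, so $w=2\omega\ne0$, a contradiction.

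Therefore $\omega=0$. In that case $w=-(2/\tau)\big(q_d-(q\cdot q_d)q\big)$, so $w=0$ and $\rho>0$ force $q=q_d$. This proves asymptotic stability, with all of $\{\rho>0\}$ attracted.

On $\{\rho=0\}$ the function $\rho$ is minimal, so $w=0$. Only the first term of (12) acts, and this set is invariant. Finally, $\rho=0$ means that $M$ is a negative multiple of $q_d$, which is equivalent to
$$
q\cdot q_d<0,\qquad \frac{\omega}{\sigma}=\frac{q_d}{q\cdot q_d}-q .
$$
The map $\omega\mapsto\omega/\sigma$ is a bijection of $q^\perp$, so each such $q$ has exactly one such velocity.

(ii) In the normalized setting take $T=2\pi$ and $D\varepsilon\le1/4$. The level $\{H=1+D\varepsilon\}$ is a copy of $\mathrm{SO}(3)$. Its projection to $\mathrm S^2$ is not null-homotopic, by (A4). If this level lay in $\mathcal B$ at time $0$, the flow would deform the projection into a map omitting $-q_d$, and such a map is null-homotopic. So the level contains a point of $\mathcal F$.

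The free motion from that point covers a great circle within time $T$, and every great circle meets $\{q\cdot q_d\ge0\}$. Lemma 1 and (5) complete the proof. ∎

The feedback (12) recovers from every velocity whenever the initial pointing error is at most $90^\circ$. By (ii), no bounded feedback achieves a larger angle. For a rigid body, Theorem 2 shows that no bounded feedback achieves any positive angle. Replacing a rotor by a spherical pendulum therefore changes what feedback can accomplish.

## IX. Actuator Selection

Apply Theorems 1 and 2 at the energy $C\tau$. They give failure states with $H\le2C\tau$, and hence the following bound.

**Corollary 1.** *Let a time-invariant feedback for (1), with $|u|\le\tau$ everywhere, asymptotically stabilize a constant attitude or a steady PDAV motion.*

*(i) In attitude control, if the region of attraction contains all states with $H\le E$ at even one attitude, then $\tau\ge c(J)E$.*

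*(ii) In PDAV control, if it contains all states with $H\le E$ and pointing error at most $\theta>0$, then $\tau\ge c(J,\theta)E$.*

*The constants are positive and do not depend on the feedback or on the desired spin.*

For regulation to rest, linear dependence on $E$ is the correct order. In either task let $\Psi$ be one minus the cosine of the error. Then $\dot\Psi=e\cdot\omega$, where the usual error vector $e$ has length equal to the sine of the error. Under
$$
u=-ke-\frac{k\,\omega}{\sqrt{1+|\omega|^2}},
$$
the function $H+k\Psi$ is nonincreasing, and LaSalle's principle shows that $\{H+k\Psi<2k\}$ is attracted to the target. With $k=2E$ this set contains every state with $H\le E$ and error at most $\pi/2$, while $|u|\le4E$.

The growth restriction cannot be dropped. Consider instead
$$
u=-ke-\beta(1+|\omega|^2)\omega ,
$$
which also attracts $\{H+k\Psi<2k\}$. For large $\beta$ and $H\ge k/2$,
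$$
\dot H\le-\frac\beta2\left(\frac{2H}{J_{\max}}\right)^{3/2}|\omega| .
$$
Since $H^{-3/2}$ is integrable at infinity, the angle $\int|\omega|\,dt$ travelled before $H$ falls to $k/2$ is $O(1/\beta)$, uniformly in the initial velocity. Choose $\beta$ so that this angle is less than $1/2$. Every solution with initial error at most $\pi/2$ then reaches $H\le k/2$ with $\Psi<3/2$, and so converges. This smooth feedback recovers from every kick applied at the target.

## X. Conclusions

For continuous memoryless feedback with unique solutions and subquadratic moment, the failure set of a rigid body cannot be kept away from the operating configuration. It passes over every attitude in attitude control, and arbitrarily close to every direction in pointing control. For the spherical pendulum it can be kept off a closed hemisphere, and this is optimal. For regulation of a rigid body to rest, the torque needed to recover from all kicks of energy up to $E$ is of order $E$, where in the pointing task a fixed small initial error must also be tolerated.

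These statements are compatible with almost global stability, since the failure set may have measure zero. The constants come from compactness and have not been evaluated. The velocities in Theorem 2 may reverse the spin, and the question of whether that theorem holds with $\theta=0$ is left open. Controllers with internal states or switching are not covered.

## Appendix

The following standard facts are used.

**(A1)** Let $A_0,A_1$ be disjoint closed subsets of a compact metric space $X$. Either a continuum in $X$ meets both, or $X$ is the disjoint union of closed sets $X_0\supset A_0$ and $X_1\supset A_1$ [14, Ch. V].

**(A2)** Every sequence of continua in a compact metric space has a subsequence converging in the Hausdorff metric to a continuum [14, Ch. IV].

**(A3)** The degree modulo two of a continuous map from a closed manifold to a connected closed manifold of the same dimension is a homotopy invariant. It vanishes if the map is not onto, or if the map extends over a compact manifold whose boundary is the domain [15, Ch. 2].

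**(A4)** Every continuous tangent vector field on $\mathrm S^2$ has a zero. The map $R\mapsto Re_3$ from $\mathrm{SO}(3)$ to $\mathrm S^2$ is not null-homotopic, because its composition with the quaternion covering is the Hopf map [16].

To verify (7), recall that a quaternion lift $(a,v)$ of $Q$ satisfies
$$
Q=I+2aS(v)+2S(v)^2,\qquad \dot a=-\tfrac12v\cdot\omega,\qquad \dot v=\tfrac12(a\omega+v\times\omega).
$$
With $p=Q^Tn$ and $a^2+|v|^2=1$, this gives
$$
n+p=2\big(a^2n+a\,n\times v+(v\cdot n)v\big).
$$
Hence $|n+p|^2=2n\cdot(n+p)=4|\zeta|^2$, and
$$
\operatorname{Im}(\bar\zeta\dot\zeta)=a\,\dot v\cdot n-\dot a\,v\cdot n=\tfrac14\,\omega\cdot(n+p).
$$
Division by $|\zeta|^2$ yields (7).
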